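# How Far Serial Dependence Extends the Prediction of Peaks in Autoregressive Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of events rarer than any on record usually rest on a tail model, such as the generalised Pareto law. We show that serial dependence can take the place of that model. We consider a stationary linear autoregression whose innovations have an unknown density with finite Fisher information and an exponential moment, and we predict the peaks over a threshold exceeded with probability $p$, at any lead time. The error is controlled by the number of precedents that a sample of size $n$ contains for the rarest innovation behind the peak. For log-concave innovations this rate is locally minimax, up to logarithmic factors and a nearly parametric additive term. In a first-order model with coefficient $\phi\neq0$ and innovations that happen to be Gaussian, stationary peaks at level $p=n^{-\tau}$ are predicted at an explicit polynomial rate if $\tau<1/(1-\phi^2)$. Above that value, locally uniform consistency is impossible. For $\phi>0$ and log-concave innovations with a short power tail, the limit moves to $\log(1/p)\asymp\log^2n$. In the Gaussian example, prediction beyond the sample remains possible when the autoregression function is treated as an unknown contraction.

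*Keywords:* Autoregression, Exceedances, Extrapolation, Local minimax risk, Log-concavity, Probabilistic forecasting.

## 1 Introduction

Protection against heat waves, floods or financial losses must be designed for events that the available record does not contain. By itself, a sample of size $n$ says little about values exceeded with probability $p\ll1/n$. A forecast at such a level needs some structure that links observed values to unobserved ones.

Extreme value theory finds this structure in the marginal tail. The Peaks Over a Threshold method approximates the law of the excesses by a Generalised Pareto (GP) distribution (Balkema and de Haan, 1974; Davison and Smith, 1990). For independent data, Padoan and Rizzelli (2023) turn this approximation into predictive densities for a future peak and prove their accuracy under a second-order condition. The approximation error limits these guarantees: for Gaussian data the rates are logarithmic, and they cover only $p=n^{-1+o(1)}$. The tail model of de Valk (2016) reaches $p=n^{-\tau}$ for every $\tau$, but it controls probabilities only on the logarithmic scale. In either case a threshold must be selected (Belzile and Davison, 2026).

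Padoan and Rizzelli (2023) leave open how serial dependence can be used to improve the prediction of peaks at successive lags. They later extended their GP forecasts to one-step prediction in linear time series (Padoan and Rizzelli, 2025). The established model-based strategy is to filter the series and fit a tail model to the residuals (McNeil and Frey, 2000; Drees, 2008). The extrapolation then still comes from the tail model.

In this paper we show that the dependence itself permits extrapolation, and we determine how much. When tails are light enough, an unprecedented peak is made of several large innovations, each of a size that has been seen before. Let $N$ be the expected number of sample innovations at least as extreme as the rarest one behind the peak. Let $\omega$ be the mean of $\min(1,N^{-1/2})$ given that the peak occurs. For linear autoregressions whose innovations have finite Fisher information and an exponential moment, we prove the following.

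- If $\log(1/p)$ is at most a power of $\log n$, a residual resampling forecaster has error at most $\omega$, up to logarithmic factors, at all lead times. No domain of attraction condition is needed.
- If the innovations are log-concave, the same rate holds locally uniformly, with an error bound that can be computed from the data.
- In the log-concave case no forecaster does better locally uniformly, up to logarithmic factors and a term of order $n^{-1/2}\log^2(n/p)$.

Evaluating $\omega$ gives exact prediction horizons. For Gaussian innovations and moving average weights $\psi_j$, the horizon at lead time $h$ is $p=n^{-\tau_h}$, where
$$\tau_h=\sum_{j<h}\psi_j^2\Big/\max_{j<h}\psi_j^2 .$$
For independent data $\tau_h=1$. We also give an upper bound for first-order models whose autoregression function is an unknown contraction.

Several ingredients have a history. Rootzén (1986) and Davis and Resnick (1991) studied the extremes of light-tailed and short-tailed moving averages. Convolving empirical laws to go beyond the record is the idea of the joint probability method for sea levels (Pugh and Vassie, 1980). Residual convolution estimators were analysed in absolute error by Schick and Wefelmeyer (2007), and models with log-concave innovations by Chen (2015). Closest in spirit, Huang, Lam and Liu (2023) show for sums of many independent inputs that the unobserved input tail matters far less when it is light. Dümbgen, Kolesnyk and Wilke (2017) use shape constraints to sharpen confidence bands in the tails, and our local notion of optimality is in the spirit of Cai and Low (2015). To our knowledge, the rate $\omega$, its optimality and the resulting horizons are new.

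Section 2 introduces the setting and a comparison inequality for tails of sums. Section 3 presents the forecasters and their accuracy, and Section 4 computes the horizons. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background

We observe $X_1,\dots,X_n$ from the stationary solution of
$$X_i=\phi_1X_{i-1}+\dots+\phi_dX_{i-d}+\varepsilon_i .\tag{2.1}$$
The order $d$ is known, and $1-\sum_l\phi_lz^l$ has no zero in $|z|\le1$. The innovations are i.i.d. with distribution function $F$ and need not be centred. Both $\phi$ and $F$ are unknown. We write $\bar F=1-F$.

**Condition 2.1.** $F$ has an absolutely continuous density $f$ with $\int (f')^2/f<\infty$, and $\mathbb E\exp(a|\varepsilon_1|)<\infty$ for some $a>0$.

Let $\Phi$ be the companion matrix of $\phi$ and put $\psi_j=(\Phi^j)_{11}$, so that $\psi_0=1$. At lead time $h$,
$$X_{n+h}=\mu_h+S_h,\qquad S_h=\sum_{0\le j<h}\psi_je_j .$$
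Here $\mu_h$ is the first coordinate of $\Phi^h(X_n,\dots,X_{n-d+1})^\top$, and the $e_j$ are i.i.d. with law $F$ and independent of the sample. We allow $h=\infty$, with $\mu_\infty=0$, which gives the stationary law.

For a random variable $Y$ and $p\in(0,1)$, the *peak distribution* of $Y$ at level $p$ is
$$G^Y_p(y)=\big(1-\mathbb P(Y>y)/p\big)_+ .$$
For continuous $Y$, this is the law of $Y$ given that it exceeds its $(1-p)$-quantile. Our target $G_{h,p}$ is the peak distribution of $\mu_h+S_h$ given the sample. For $h=\infty$ it is the target of Padoan and Rizzelli (2023).

We measure errors in the supremum norm $\|\cdot\|$, which controls the coverage of all predictive intervals. If $\mathbb P(Y>t)=p$, monotonicity gives
$$\|G^{\tilde Y}_p-G^Y_p\|\le p^{-1}\sup_{y\ge t}|\mathbb P(\tilde Y>y)-\mathbb P(Y>y)| .\tag{2.2}$$

Define $t$ by $\mathbb P(S_h>t)=p$, and put
$$\ell=\log(n/p),\qquad J=\min(h,\lceil\ell^2\rceil).$$
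Innovations beyond lag $J$ will turn out to be negligible. The number of precedents and the associated rate are
$$N=n\min_{j<J}\min\{F(e_j),\bar F(e_j)\},\qquad \omega=\mathbb E\big[\min(1,N^{-1/2})\mid S_h>t\big].\tag{2.3}$$
We always have $\omega\ge n^{-1/2}$. We also write $\pi=\mathbb P(N\le1\mid S_h>t)$ for the probability that the peak involves an unprecedented innovation.

A sample determines the innovation law, at a nearly parametric rate, in the distance
$$D(F_1,F_2)=\max\Big\{\big\|\sqrt{F_1}-\sqrt{F_2}\big\|,\ \big\|\sqrt{\bar F_1}-\sqrt{\bar F_2}\big\|\Big\}.$$
Our first result shows how an error in this distance propagates to the far tail of a sum. In it, $J$ and $t$ are arbitrary.

Let $A_1,\dots,A_J$ be independent with survival functions $H_j$, and let $\tilde A_1,\dots,\tilde A_J$ be independent with survival functions $\tilde H_j$. For $0<v<1$ put
$$V_j(v)=\inf\{x:H_j(x)\le v^2\},$$
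and define $\tilde V_j$ likewise. Take $r>0$ with $\kappa=Jr<1/2$, and let $A_j^*=\min\{\tilde A_j,\tilde V_j(2\kappa)\}$. Denote the sums of the three families by $S$, $\tilde S$ and $S^*$. Finally, put
$$U=\min_jH_j(A_j),\qquad B=\mathbb E\big[\min(1,\kappa U^{-1/2});\,S>t\big].$$

**Proposition 2.2.** *The following hold for all $y\ge t$.*

(i) *If $\sqrt{H_j}\le\sqrt{\tilde H_j}+r$ for all $j$, then $\mathbb P(S^*>y)\ge\mathbb P(S>y)-5B$.*

(ii) *If $\sqrt{\tilde H_j}\le\sqrt{H_j}+r$ for all $j$, then $\mathbb P(S^*>y)\le\mathbb P(S>y)+7B$.*

(iii) *Assume both inequalities. Suppose that $S$ is continuous, that each $\tilde A_j$ has a log-concave density, and that $0<20KB\le\mathbb P(S>t)$ for an integer $K\ge1$. Then*
$$|\mathbb P(\tilde S>y)-\mathbb P(S>y)|\le40KB+J4^{-K}.$$

By (i) and (ii), capping the summands near the edge of the data costs little when large sums seldom need a summand from that region. By (iii), a log-concave law cannot then hide anything important beyond the edge.

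## 3 Probabilistic forecasting

Let $\hat\phi$ be the Yule–Walker estimator based on centred sample autocovariances, and let $\hat\psi_j$ and $\hat\mu_h$ be the corresponding plug-in quantities. Let $\hat F_n$ be the empirical law of the residuals
$$\hat\varepsilon_i=X_i-\sum_l\hat\phi_lX_{i-l},\qquad d<i\le n.$$
All forecast laws are conditional on the sample. Constants $c,C>0$ may depend on the underlying model, but not on $n$, $h$ or $p$.

### 3.1 Resampling approach

Winsorise the residuals: replace the $k$ largest by the $(k+1)$th largest, and the $k$ smallest by the $(k+1)$th smallest. Let $e_0^*,e_1^*,\dots$ be drawn from the result with replacement. Our forecaster $\hat G_{h,p}$ is the peak distribution of $\hat\mu_h+\sum_{j<h}\hat\psi_je_j^*$.

**Theorem 3.1.** *Assume (2.1) and Condition 2.1, and let $k=k_n\le\sqrt n$. With probability tending to one, simultaneously for all $h\in\{1,2,\dots,\infty\}$ and all $p$ with $\ell^{12}\le k$,*
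$$\|\hat G_{h,p}-G_{h,p}\|\le C\sqrt k\,\omega .$$

The choice $k=\lceil\log^{25}n\rceil$ covers all levels with $\log(1/p)=O(\log^2n)$, which includes every case in Section 4. The proof bounds the right side of (2.2). Hence the probability of exceeding the true threshold is also estimated with *relative* error at most $C\sqrt k\,\omega$.

### 3.2 Shape-constrained approach

Theorem 3.1 imposes no regularity on the shape of the tail, but its bound depends on the unknown $F$. This cannot be avoided, because a mass of order $o(1/n)$ placed far out in the tail is undetectable. Log-concavity excludes such hidden mass.

Let $\check F$ be a law with a log-concave density that minimises $D(\cdot,\hat F_n)$ to within $1/n$. Choosing it from a countable dense family makes it measurable. Let $\check G_{h,p}$ be the peak distribution, and $\check\omega$ the quantity (2.3), in the fitted model $(\hat\phi,\check F)$. This forecaster has a density and requires no threshold.

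Let $\mathcal N_n$ be the set of laws $F_1$ with a log-concave density and $D(F_1,F)\le n^{-1/2}$. We write $\mathbb P_{F_1}$ and $G^{F_1}_{h,p}$ for the model $(\phi,F_1)$. The quantities $\omega$ and $\pi$ continue to refer to $(\phi,F)$.

**Theorem 3.2.** *Assume (2.1), Condition 2.1 and that $f$ is log-concave. With $\mathbb P_{F_1}$-probability tending to one uniformly in $F_1\in\mathcal N_n$, and simultaneously for all $h$ and $p$,*
$$\Delta:=\|\check G_{h,p}-G^{F_1}_{h,p}\|\le\ell^7\min(\omega,\check\omega).$$
*Moreover, the squared Hellinger distance between the two peak densities is at most $C\sqrt{\Delta\log(e/\Delta)}$.*

The bound $\ell^7\check\omega$ depends on the data only. The next result shows that $\omega$ is also a lower bound.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, for all large $n$, all $h$ and $p$, and every forecaster $\tilde G$, even one that knows $\phi$,*
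$$\sup_{F_1\in\mathcal N_n}\mathbb P_{F_1}\Big(\|\tilde G-G^{F_1}_{h,p}\|\ge c\max(\omega/\ell,\pi)-C\ell^2n^{-1/2}\Big)\ge\frac14 .$$

If $\phi=0$, then $N\le np$ whenever the peak occurs, so $\pi=1$ for $p\le1/n$. Log-concavity alone therefore gives no locally uniform consistency at $p=n^{-\tau}$ with $\tau\ge1$. The gains in Section 4 are due to the dependence.

### 3.3 Unknown dynamics

Linearity outside the observed range is itself an extrapolation assumption, and residual methods can be sensitive to it (Drees, 2008). To dispense with it, consider the stationary solution of
$$X_i=g(X_{i-1})+\varepsilon_i,\qquad\mathbb E\varepsilon_i=0,\tag{3.1}$$
where $g$ is unknown and Lipschitz with constant $\varrho<1$.

Partition the line into intervals of length $\eta=k^{-1/4}$. On each interval, let $\hat g$ be the average of those $X_i$ whose predecessor $X_{i-1}$ lies in it. Form the empirical laws of the fitted values $\hat g(X_{i-1})$ and of the residuals $X_i-\hat g(X_{i-1})$, for $2\le i\le n$. Winsorise the $k$ largest values of each. Let $\hat G^\circ_p$ be the peak distribution of their convolution.

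In this model, define $t$ by $\mathbb P(X_1>t)=p$. Let $f_X$ be the stationary density, let $H$ be the survival function of $g(X_0)$, and put
$$N^\circ=n\min\{H(g(X_0)),\bar F(\varepsilon_1)\},\qquad\omega^\circ=\mathbb E\big[\min\{1,(N^\circ)^{-1/2}\}\mid X_1>t\big].$$

**Theorem 3.4.** *Assume (3.1) and Condition 2.1, and let $\log^{20}n\le k\le\sqrt n$. With probability tending to one, simultaneously for all $p$,*
$$\|\hat G^\circ_p-G^{X_1}_p\|\le C\Big(\sqrt k\,\omega^\circ+\eta\sup_{y\ge t-6\eta}\frac{f_X(y)}p\Big).$$

## 4 Prediction horizons

We now evaluate $\omega$ for two types of tail. The type is a property of the true law and is not used by the forecasters. Throughout this section, $k=\lceil\log^{25}n\rceil$.

**Corollary 4.1.** *Assume (2.1) and Condition 2.1. Suppose that $-\log\bar F(x)\sim-\log F(-x)\sim c_0x^b$ as $x\to\infty$, with $c_0>0$ and $b>1$. Fix $h\le\infty$ such that at least two of the $\psi_j$, $j<h$, are nonzero. Put $b'=b/(b-1)$ and*
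$$\tau_h=\frac1w=\frac{\sum_{j<h}|\psi_j|^{b'}}{\max_{j<h}|\psi_j|^{b'}} .$$
*Let $p=n^{-\tau}$ with $\tau>0$.*

(i) *If $\tau<\tau_h$, then $\omega=n^{-R(\tau)+o(1)}$, where*
$$R(\tau)=\min_{z\ge0}\Big\{z^b+\tfrac12(1-z^b)_++\frac{(\tau^{1/b}-w^{1/b'}z)_+^b}{(1-w)^{b-1}}\Big\}-\tau\ \in(0,\tfrac12).$$
*The forecaster $\hat G_{h,p}$ attains this rate. If $f$ is log-concave, it is the minimax rate over $\mathcal N_n$.*

(ii) *If $\tau>\tau_h$, then $\pi\to1$. If also $f$ is log-concave, no forecaster is uniformly consistent over $\mathcal N_n$.*

**Example 4.2.** For Gaussian innovations $b=2$, and the minimisation gives
$$R(\tau)=\begin{cases}\dfrac12-\dfrac{w\tau}{1+w},&\tau\le\dfrac{(1+w)^2}{4w},\\[2ex]\dfrac{(1-\sqrt{w\tau})^2}{1-w},&\dfrac{(1+w)^2}{4w}\le\tau<\dfrac1w.\end{cases}$$
For $d=1$ we get $\tau_h=(1-\phi^{2h})/(1-\phi^2)$, so longer lead times reach further into the tail. With $\phi=0.8$ and $h=\infty$, the rate at $p=1/n$ is about $n^{-0.235}$ and the horizon is about $p=n^{-2.78}$.

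**Example 4.3.** Apply the forecaster of Section 3.3 when in fact $g(x)=\phi x$, $0<|\phi|<1$, and the innovations are Gaussian. Then $X_1$ is the sum of two independent Gaussian terms with variance shares $\phi^2$ and $1-\phi^2$. The proof of Corollary 4.1, applied to this sum, gives $\omega^\circ\le n^{-R(\tau)+o(1)}$ with $w=\max(\phi^2,1-\phi^2)$. The supremum in Theorem 3.4 is $O(\sqrt{\log n})$. Hence $\hat G^\circ_p$ is consistent at $p=n^{-\tau}$ whenever
$$\tau<1/\max(\phi^2,1-\phi^2).$$
This bound always exceeds one, and it equals two when $\phi^2=1/2$. The forecaster uses no parametric form for either the tail or the dynamics.

Short tails, like those that Padoan and Rizzelli (2023) estimate for temperatures, allow much more when they occur in the innovations.

**Corollary 4.4.** *Let $d=1$, $0<\phi<1$ and $h=\infty$. Assume Condition 2.1, that $f$ is log-concave, and that $\bar F(x^*-y)\asymp y^\alpha$ as $y\downarrow0$ at a finite right endpoint $x^*$. Let $p\to0$ with*
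$$\frac{2\alpha\log(1/\phi)\,\log(1/p)}{\log^2n}\to\zeta\in[0,\infty).$$

(i) *If $\zeta<1$, then $\omega=n^{-(1-\sqrt\zeta)/2+o(1)}$. Both $\hat G_{\infty,p}$ and $\check G_{\infty,p}$ attain this rate, and it is minimax over $\mathcal N_n$ when $\zeta>0$.*

(ii) *If $\zeta>1$, no forecaster is uniformly consistent over $\mathcal N_n$.*

In particular, the rate is $n^{-1/2+o(1)}$ at $p=n^{-\tau}$ for every fixed $\tau$. Beta innovations with both parameters larger than two satisfy the assumptions.

## 5 Conclusion

In a linear autoregression with log-concave innovations satisfying Condition 2.1, the difficulty of predicting a peak is set by its rarest innovation. The peak itself may be far rarer than anything observed. This quantifies how serial dependence improves the prediction of peaks, and how the improvement varies with the lead time.

The results are asymptotic. The powers of the logarithms have not been optimised and are not practical recommendations. We do not treat levels exactly at the horizons, and we do not claim that the Hellinger bound or Theorem 3.4 is sharp. Independence between the innovations and the past is used throughout. Models with state-dependent volatility, and methods that combine dependence with a tail model, are natural next steps.

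## Appendix: Proofs

### A.1 Proof of Proposition 2.2

Let $v_1,\dots,v_J$ be independent with density $2v$ on $(0,1)$, and let $M=\min_jv_j$. We realise the variables as
$$A_j=V_j(v_j),\qquad\tilde A_j=\tilde V_j(v_j),\qquad A_j^*=\tilde V_j(\max(v_j,2\kappa)).$$
Fix $y\ge t$, and put $q=\mathbb P(S>y)$ and $a(u)=\mathbb P(\tilde S>y,M>u)$. Since $U\le M^2$, we have $\mathbb E[\min(1,\kappa/M);S>y]\le B$.

(i) The hypothesis gives $V_j(v)\le\tilde V_j(v-r)$ for $v>r$. Subtracting $r$ from every coordinate therefore maps $\{S>y,M>5\kappa\}$ into $\{\tilde S>y,M>4\kappa\}$. It multiplies the joint density by $\prod_j(1-r/v_j)\ge1-\kappa/M$. On $\{M\le5\kappa\}$ we have $1\le5\min(1,\kappa/M)$. Hence
$$\mathbb P(S^*>y)\ge a(2\kappa)\ge a(4\kappa)\ge q-5B.\tag{A.1}$$

(ii) Now $\tilde V_j(v)\le V_j(v-r)$ for $v>r$. Put $u_j=v_j\{1-r/\max(v_j,2\kappa)\}$. Then $u_j\le\max(v_j,2\kappa)-r$, so $A_j^*\le V_j(u_j)$.

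The density of $u_j$, divided by $2u$, equals $\{2\kappa/(2\kappa-r)\}^2$ for $u<2\kappa-r$, and is at most $1+r/u$ for larger $u$. In both cases it is at most $\{1+r/\max(u,\kappa)\}^2$. A change of measure gives
$$\mathbb P(S^*>y)\le\mathbb E\big[\exp\{2\min(1,\kappa/M)\};S>y\big]\le q+7B.$$

(iii) Since $B\ge\kappa\,\mathbb P(S>t)$, the hypothesis forces $\kappa\le1/20$. The required lower bound on $\mathbb P(\tilde S>y)$ follows from (A.1).

For the upper bound, put $E_j=-2\log v_j$. These variables are independent standard exponentials. Each $\tilde A_j$ is a concave function of $E_j$, because $\tilde H_j$ is log-concave. Thus the set $\{\tilde S>y,\ \max_jE_j<s\}$ is convex in $(E_1,\dots,E_J,s)$. By the theorem of Prékopa (1973), integrating out variables preserves log-concavity. So $s\mapsto a(e^{-s/2})$ is log-concave.

Suppose first that $q\ge20KB$. By (A.1) and (ii), $a(4\kappa)\ge q-5B$ and $a(2\kappa)\le q+7B$. Log-concavity then yields
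$$a(2^{2-K}\kappa)\le\frac{(q+7B)^K}{(q-5B)^{K-1}}\le q\exp(13KB/q)\le q+20KB .$$
Also $\mathbb P(M\le2^{2-K}\kappa)\le J4^{-K}$. Therefore
$$\mathbb P(\tilde S>y)\le q+20KB+J4^{-K}.$$

If $q<20KB$, choose $y^*\in[t,y]$ with $\mathbb P(S>y^*)=20KB$. The previous case gives $\mathbb P(\tilde S>y)\le\mathbb P(\tilde S>y^*)\le40KB+J4^{-K}$. ∎

### A.2 Preliminary facts

From now on $n$ is large.

**Coefficients.** By the resolvent formula there is $\varrho<1$ such that, on a neighbourhood of $\phi$, the matrix $\Phi^j$ has norm at most $C\varrho^j$ and is Lipschitz in the coefficients with constant $C\varrho^j$.

**Shifts.** The Cauchy–Schwarz inequality, applied to $f(x)=\int_{-\infty}^xf'=-\int_x^\infty f'$, gives $f\le C\sqrt{\min(F,\bar F)}$. Thus $f$ is bounded and
$$D(F,F(\cdot+\delta))\le C|\delta|.\tag{A.2}$$

**Log-concave neighbours.** If $F_1$ is log-concave and $D(F_1,F)$ is small, its quantiles at levels between $1/8$ and $7/8$ are bounded, and its interquartile range is bounded below. Log-concavity then gives a density bounded by $C$, tails bounded by $Ce^{-|x|/C}$, and variance at least $c$, uniformly in $F_1$.

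**Remote lags.** Take $F$ or such an $F_1$, with coefficients near $\phi$. Outside an event of probability $p/n$,
$$|e_j|\le C(\ell+j)\quad\text{for all }j.\tag{A.3}$$
When (A.3) holds, $|S_h-S_J|\le p/n$. The density of $S_J$ is bounded because $\psi_0=1$. So, for all $y$,
$$\mathbb P\big(\{S_h>y\}\,\triangle\,\{S_J>y\}\big)\le Cp/n.\tag{A.4}$$

**Empirical laws.** For the empirical law $\mathbb F$ of $\nu\le n$ i.i.d. variables with any law $F_1$,
$$\mathbb P\big(D(\mathbb F,F_1)>2\nu^{-1/2}\log n\big)\le4\sqrt n\,e^{-\log^2n}.\tag{A.5}$$
It suffices to prove this for uniform variables. The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. By Chernoff's bound, the square root of an empirical frequency therefore errs by more than $z$ with probability at most $2e^{-\nu z^2}$. Apply this with $z=\nu^{-1/2}\log n$ to the half-lines of probability $i^2/\nu$, and interpolate by monotonicity.

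**The good event.** The sample autocovariances have bias and variance $O(1/n)$ (Brockwell and Davis, 1991, Ch. 7), uniformly over innovation laws with bounded fourth moment. The Yule–Walker map is locally Lipschitz, and $X_i$ has an exponential moment. So, with probability tending to one,
$$|\hat\phi-\phi|\le n^{-1/2}\log n,\qquad\max_{i\le n}|X_i|\le C\log n .$$
Put $r_n=n^{-1/2}\log^2n$. On this event $|\hat\varepsilon_i-\varepsilon_i|\le Cr_n$ for all $i$. With (A.2) and (A.5), we obtain
$$D(\hat F_n,F)\le Cr_n,\qquad\sup_h|\hat\mu_h-\mu_h|\le Cr_n,\qquad\max_i|\hat\varepsilon_i|\le C\log n\tag{A.6}$$
with probability tending to one. This holds under $F$, and uniformly under $F_1\in\mathcal N_n$. The next two proofs work on this event.

### A.3 Proof of Theorem 3.1

Let $T^*=\sum_{j<J}\psi_je_j^*$. By (A.6) and the coefficient bounds, the forecast variable minus $\mu_h$ lies within $\delta=C\ell r_n$ of $T^*$.

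We apply Proposition 2.2 to the $J'\le J$ nonzero terms $A_j=\psi_je_j$, choosing $r$ so that
$$2\kappa=2J'r=\sqrt{k/(n-d)}.$$
Let $\tilde A_j$ have the empirical law of the $\psi_j\hat\varepsilon_i$ with only its $k$ smallest values winsorised. Then $A_j^*$ has the law of $\psi_je_j^*$. We further add $\pm\delta$ to $\tilde A_0$, so that $S^*$ has the law of $T^*\pm\delta$.

Winsorising the smallest values changes the square root of a survival function by at most $k/(n-d)\le r_n$. By (A.2) and (A.6), it follows that
$$\big\|\sqrt{\tilde H_j}-\sqrt{H_j}\big\|\le C\ell^3n^{-1/2}.$$
This is at most $r$, since $k\ge\ell^{12}$ gives $r\ge\ell^4n^{-1/2}/4$.

We have $U\ge N/n$, so (A.4) gives $B\le\sqrt k\,(p\omega+Cp/n)\le C\sqrt k\,p\omega$. Use part (i) for $T^*-\delta$ and part (ii) for $T^*+\delta$. Then (A.4) and (2.2) complete the proof. ∎

### A.4 Proof of Theorem 3.2

Consider two models, labelled 1 and 2, with log-concave innovations. Suppose that their coefficients, innovation laws and locations are within $Cr_n$ of $\phi$, $F$ and $\mu_h$. Let $\omega_1$ be the quantity (2.3) in model 1. We claim that their peak distributions satisfy
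$$\|G_1-G_2\|\le C_1\ell^6\omega_1\tag{A.7}$$
for a large constant $C_1$. We may assume that the right side is at most one.

Subtract the location of model 1, and put $T=\sum_{j<J}\psi_j^{(1)}e_j^{(2)}$. By (A.3), outside an event of probability $p/n$, the variable of model 2 is within $\delta=C\ell r_n$ of $T$.

Apply Proposition 2.2(iii) to the nonzero terms of $S_J^{(1)}$ and $T\pm\delta$, placing the shift in the term $j=0$. By (A.2) we can take $r=C\ell^3n^{-1/2}$. We take $K=\lceil2\ell\rceil$. Then
$$\kappa\le C\ell^5\omega_1,\qquad B\le C\ell^5p\,\omega_1,\qquad\mathbb P(S_J^{(1)}>t)\ge p/2,\qquad J4^{-K}\le p/n .$$
So the hypotheses hold if $C_1$ is large, and (A.7) follows from (A.4) and (2.2).

By the definition of $\check F$, we have $D(\check F,F)\le2D(\hat F_n,F)+1/n\le Cr_n$. Thus (A.7) applies to any two of the models $(\phi,F)$, $(\phi,F_1)$ and $(\hat\phi,\check F)$. Taking the first as model 1 and using the triangle inequality gives $\Delta\le2C_1\ell^6\omega$. Taking the third as model 1 gives $\Delta\le C_1\ell^6\check\omega$. Since $\ell\ge\log n$, the first assertion follows.

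The Hellinger bound is a standard smoothing argument (cf. Meckes and Meckes, 2014). Both peak laws are log-concave, and we may assume that $\Delta$ is small. After standardising one of them, both have densities bounded by $C$ and uniformly exponential tails. Their distribution functions are then within $C\Delta\log(e/\Delta)$ in $L^1$.

Convolution with the uniform law on $[0,a]$ moves each of these unimodal densities by at most $Ca$ in $L^1$. The smoothed densities are within $C\Delta\log(e/\Delta)/a$ of each other. Optimise over $a$, and use that the squared Hellinger distance is at most the $L^1$ distance. ∎

### A.5 Proof of Theorem 3.3

Let $\omega^*=\sup_{m\ge1}m^{-1/2}\mathbb P(N\le m\mid S_h>t)$. Then $\omega^*\ge\max(\pi,n^{-1/2})$, and
$$\omega=\tfrac12\int_1^\infty m^{-3/2}\,\mathbb P(N\le m\mid S_h>t)\,\mathrm dm\le(1+\tfrac12\log n)\,\omega^*\le\ell\omega^* .$$
It suffices to prove the bound with $\omega^*$ in place of the maximum. We may assume that $\ell^2\le\sqrt n$ and $\omega^*>4n^{-1/2}$, since otherwise the bound is trivial for large $C$.

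Choose $m$ attaining at least half of the supremum, so that $m<n/4$. The event $\{N\le m\}$ requires an innovation in one of the two tails of probability $m/n$. One of these tails accounts for at least half of its conditional probability. We treat the right tail; the construction for the left tail is its mirror image. Define $x_0<x_1$ by $\bar F(x_0)=2m/n$ and $\bar F(x_1)=m/n$. Then
$$m^{-1/2}\,\mathbb P\big(\max_{j<J}e_j\ge x_1\mid S_h>t\big)\ge\omega^*/4 .$$

*The alternative.* For a small constant $c_1$, put
$$\chi(x)=c_1m^{-1/2}\frac{(x-x_0)_+}{x_1-x_0},\qquad f_1=\frac{fe^{-\chi}}Z,\qquad Z=\int fe^{-\chi}.$$
The density $f_1$ is log-concave. Log-concavity of $\bar F$ gives $\bar F(x_0+z(x_1-x_0))\le2^{1-z}m/n$ for $z\ge1$. Hence $\int\chi^2f\le Cc_1^2/n$, and so
$$1-Z\le Cc_1n^{-1/2},\qquad D(F_1,F)\le\|\sqrt{f_1}-\sqrt f\|_2\le Cc_1n^{-1/2}.$$
Thus $F_1\in\mathcal N_n$ for small $c_1$.

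*The samples are close.* If the recursion is started from zero at time $-n$, the sample is a function of $2n$ innovations. Its laws under $F$ and $F_1$ are then within $\sqrt{2n}\,\|\sqrt{f_1}-\sqrt f\|_2\le1/4$ in total variation.

Restarting changes each sample law by $O(\varrho^n)$. Indeed, the state $(X_{1-d},\dots,X_0)$ is an invertible linear image of $(\varepsilon_{1-d},\dots,\varepsilon_0)$ plus an independent vector. Restarting alters only that vector, by $O(\varrho^n)$ in mean. A shift by $a$ moves either innovation law by at most $C|a|$ in total variation. The two stationary sample laws are therefore within $1/2$ of each other.

*The targets are separated.* A change of measure gives
$$\mathbb P_{F_1}(S_J>t)\le Z^{-J}\Big\{\mathbb P(S_J>t)-\big(1-e^{-c_1/\sqrt m}\big)\,\mathbb P\big(S_J>t,\ \max_{j<J}e_j\ge x_1\big)\Big\}.$$
Here $Z^{-J}\le1+C\ell^2n^{-1/2}$. Using (A.4) in both models, we get
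$$\mathbb P_{F_1}(S_h>t)/p\le1-c\omega^*+C\ell^2n^{-1/2}.$$
Evaluating the two peak distributions at $\mu_h+t$ shows that, for every value of the sample, they are at distance at least $c\omega^*-C\ell^2n^{-1/2}$.

No forecast is at less than half this distance from both. So one of the two error probabilities is at least $(1-1/2)/2=1/4$. ∎

### A.6 Proof of Theorem 3.4

The stationary law has an exponential moment, because $|X_i|\le\sum_j\varrho^j(|g(0)|+|\varepsilon_{i-j}|)$. So, with probability tending to one, the sample lies in $[-C\log n,C\log n]$. This range meets $O(\eta^{-1}\log n)$ intervals of the partition.

*Estimating $g$.* The innovations that follow successive visits to a fixed interval are i.i.d. with law $F$. By Bernstein's inequality, the mean of the first $\nu$ of them exceeds $\eta$ in absolute value with probability at most $2e^{-c\nu\eta^2}$. By a union bound, with probability tending to one, $|\hat g-g|\le2\eta$ on every interval visited at least $\eta^{-2}\log^2n$ times. Hence $|\hat g(X_{i-1})-g(X_{i-1})|\le2\eta$ for all but $C\eta^{-3}\log^3n=o(k)$ indices.

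*The empirical laws.* Let $s=\lceil\log^2n\rceil$, and let $X_i^{(s)}$ be obtained by restarting the recursion from zero at time $i-s$. Then
$$\mathbb P(|X_i-X_i^{(s)}|>n^{-2})\le n^{-2}.$$
The variables $g(X_i^{(s)})$ are i.i.d. along each residue class modulo $s$. Apply (A.5) to each class, and also to the innovations. The resulting bounds on empirical frequencies are preserved when the classes are averaged.

Let $H_1=H$ and $H_2=\bar F$. Let $\hat H_1$ and $\hat H_2$ be the empirical survival functions of the fitted values and of the residuals. The two steps show that, with probability tending to one,
$$\sqrt{H_j(x+3\eta)}-r\le\sqrt{\hat H_j(x)}\le\sqrt{H_j(x-3\eta)}+r$$
for all $x$, with $r=o(\sqrt{k/n})$. Enlarge $r$ to $\frac14\sqrt{k/(n-1)}$.

*Comparison.* Apply Proposition 2.2(i) with $J=2$ to the empirical variables shifted by $3\eta$, and part (ii) to those shifted by $-3\eta$. For the forecast variable $Y^*$ and all $y\ge t$, we get
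$$\mathbb P(X_1>y+6\eta)-5B\le\mathbb P(Y^*>y)\le\mathbb P(X_1>y-6\eta)+7B,$$
where $B$ is taken at the threshold $t-6\eta$. Finally,
$$B\le\sqrt k\,p\,\omega^\circ+\mathbb P(t-6\eta<X_1\le t),$$
and (2.2) gives the result. ∎

### A.7 Proof of Corollary 4.1

For a nonzero summable sequence $(a_j)$, as $x\to\infty$,
$$-\log\mathbb P\Big(\pm\sum_ja_je_j>x\Big)\sim c_0\,(x/\|a\|_{b'})^b.\tag{A.8}$$
The upper bound on the probability is Chernoff's. Indeed, $\log\mathbb E\exp(\theta e_0)$ is asymptotic to the convex conjugate of $c_0|x|^b$, and its absolute value is at most $C(|\theta|+|\theta|^{b'})$. So dominated convergence applies to the sum over $j$. The lower bound follows by forcing finitely many $\operatorname{sign}(a_j)e_j$ above values proportional to $|a_j|^{b'-1}$.

Let $\psi=(\psi_j)_{j<h}$, $a_j=|\psi_j|/\|\psi\|_{b'}$ and $x_n=(c_0^{-1}\log n)^{1/b}$. By (A.8), $t\sim\tau^{1/b}\|\psi\|_{b'}x_n$. Put $N_j=n\min\{F(e_j),\bar F(e_j)\}$, and define $\omega_j$ by (2.3) with $N_j$ in place of $N$. Then
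$$\max_{j<J}\omega_j\le\omega\le\sum_{j<J}\omega_j .$$

*A fixed lag.* Let $\psi_j\ne0$. By (A.8) and independence, the pair
$$\Big(\frac{\operatorname{sign}(\psi_j)e_j}{x_n},\ \frac{S_h-\psi_je_j}{\|\psi\|_{b'}x_n}\Big)$$
satisfies a large deviation principle with speed $\log n$ and continuous rate function $|z|^b+|u|^b/(1-a_j^{b'})^{b-1}$. Moreover, $\min(1,N_j^{-1/2})=n^{-(1-|z|^b)_+/2+o(1)}$, uniformly in the first coordinate $z$.

Apply Varadhan's lemma on the half-plane $a_jz+u\ge\tau^{1/b}$, and rewrite the cost of $u$ by Hölder's inequality. This gives $\omega_j=n^{-R_j+o(1)}$, where
$$R_j=\min\Big\{\sum_iz_i^b+\tfrac12(1-z_j^b)_+:\ z_i\ge0,\ \sum_ia_iz_i\ge\tau^{1/b}\Big\}-\tau .$$

Let $j^*$ maximise $a_j$. If $z_j>z_{j^*}$, swapping these two entries preserves the constraint. Therefore $\min_jR_j=R_{j^*}=R(\tau)$.

The unique constrained minimiser of $\sum_iz_i^b$ has value $\tau$ and satisfies $z_{j^*}^b=\tau w$. If $\tau w<1$, this gives $0<R(\tau)\le(1-\tau w)/2$. If $\tau w>1$, then conditionally on the peak $|e_{j^*}|/x_n\to(\tau w)^{1/b}>1$ in probability, so $\pi\to1$.

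*Lags with small weight.* Choose $L$ with $L^b>\tau+1$. By independence,
$$p\,\omega_j\le\mathbb P(|e_0|>Lx_n)+\mathbb E[N_j^{-1/2}]\ \mathbb P\big(S_h-\psi_je_j>t-|\psi_j|Lx_n\big).$$
Here $\mathbb E N_j^{-1/2}\le3n^{-1/2}$, and $\mathbb P(S_h-\psi_je_j>x)\le2\,\mathbb P(S_h>x-C)$ for all $x$. Given $\epsilon>0$, (A.8) thus yields $\omega_j\le n^{-1/2+\epsilon}$ uniformly over all $j$ with $|\psi_j|$ small enough. Only finitely many other lags remain, and $J=n^{o(1)}$.

Hence $\omega=n^{-R(\tau)+o(1)}$. Theorems 3.1–3.3 give the other assertions. ∎

### A.8 Proof of Corollary 4.4

Put $Y_j=x^*-e_j$ and $W=\sum_j\phi^jY_j$. The peak event is $\{W<\delta\}$, where $\mathbb P(W<\delta)=p$. As $\delta\to0$,
$$-\log\mathbb P(W<\delta)\sim\frac{\alpha\log^2(1/\delta)}{2\log(1/\phi)}.\tag{A.9}$$
To see this, take $s=\lceil\log(C/\delta)/\log(1/\phi)\rceil$, with $C$ so large that $\mathbb P(\phi^sW<\delta/2)\ge1/2$. Then
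$$\tfrac12\prod_{j<s}\mathbb P\Big(\phi^jY_j<\frac\delta{2s}\Big)\le\mathbb P(W<\delta)\le\prod_{j<s}\mathbb P(\phi^jY_j<\delta),$$
and both products have the stated logarithmic asymptotics. It follows that $\delta^\alpha=n^{-\sqrt\zeta+o(1)}$.

On the peak event $Y_0<\delta$, so $N\le Cn\delta^\alpha$. This gives the lower bound on $\omega$ when $\zeta<1$. It also gives $\pi\to1$ when $\zeta>1$.

For the upper bound, let $Q_j(y)=\mathbb P(W-\phi^jY_j<y)$, which is log-concave in $y$. By (A.9), $Q_j(\delta/2)\ge\mathbb P(W<\delta/2)\ge e^{-m}$ with $m=\lceil C\ell\rceil$. Log-concavity then gives
$$Q_j\Big(\delta-\frac{\delta}{2m}\Big)\ge Q_j(\delta)^{1-1/m}\,Q_j(\delta/2)^{1/m}\ge Q_j(\delta)/e .$$
Consequently $p\ge\mathbb P(Y_j<\delta/(2m))\,Q_j(\delta)/e$.

The conditional law of $e_j$ given the peak therefore has a density with respect to $F$ that is at most
$$Q_j(\delta)/p\le\Lambda:=C(\ell/\delta)^\alpha .$$
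With $N_j$ and $\omega_j$ as in Section A.7, splitting at $N_j=n/\Lambda$ gives $\omega_j\le5\sqrt{\Lambda/n}$. Hence
$$\omega\le5J\sqrt{\Lambda/n}=n^{-(1-\sqrt\zeta)/2+o(1)}.$$
Theorems 3.1–3.3 give the other assertions. ∎
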